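# A SHORT CONVERGENCE PROOF FOR MM ALGORITHMS IN VARIABLE SELECTION

Claude

*Autonomous unpublished manuscript*

Hunter and Li maximize a penalized likelihood by perturbing the penalty and applying a minorize–maximize (MM) algorithm. Their main result is that the perturbed objective is close to the original one, that their surrogate minorizes it, and that, under two conditions on the algorithm map, limit points of the iterates are stationary. This article gives a shorter proof with no added hypotheses. Minorization is read off from the sign of one integral. Stationarity is proved without extracting a subsequence or passing to a limit: a nonstationary point has a neighborhood that the algorithm cannot visit twice. The same argument covers exact maximization and a Newton–Raphson line search without continuity of the algorithm map. We also show that a corollary of Hunter and Li on the LASSO fails for ordinary step-halving, and we prove a corrected version.

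*AMS 2000 subject classifications.* 62J12, 65K05.

*Key words and phrases.* LASSO, limit point, MM algorithm, penalized likelihood, SCAD, step-halving.

**1. Introduction.** Hunter and Li [5] identify the local quadratic approximation of Fan and Li [3] as an MM algorithm, and they perturb it so that a coefficient equal to zero can reenter the model. Their article labels no statement a theorem. We take its main result to be the convergence statement announced in its abstract, their Proposition 3.3, together with the minorization and approximation statements that support it, their Proposition 3.2. We prove both in full, along with their Proposition 3.1 and Corollaries 3.1 and 3.2.

The convergence proof in [5] is a form of Lyapunov's argument. It extracts a convergent subsequence, shows that the objective values along it converge, traps the value at each successor between two consecutive terms, and passes to the limit. The shortest later proof that we know, due to Razaviyayn, Hong and Luo ([8], Theorem 1), interlaces a subsequence in the same way and assumes that the surrogate is optimized exactly. Schifano, Strawderman and Wells [9] and Lange, Won, Landeros and Zhou [6] work with algorithm maps in the tradition of Zangwill [10]. The latter authors also give a telescoping proof for surrogates with uniformly Lipschitz gradients.

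We use a single number in place of the subsequence. If the algorithm improves the objective at some point, choose a level $c$ between the values before and after the step. By continuity, a step from any nearby point also starts below $c$ and ends above it. An ascent algorithm can do that only once, so the point is not a limit point. The closest earlier idea is that of Polak [7], who bases convergence on a gain that is uniform near each undesirable point. Fixing a level rather than a gain removes the need to show that the objective values converge.

Section 2 fixes the notation and Section 3 states the results. Section 4 gives the counterexample, and Section 5 compares the proof with earlier ones. All propositions and corollaries are proved in the Appendix.

**2. The penalized likelihood and its perturbation.** Let $\ell$ be a continuous log-likelihood on $R^d$ based on $n$ observations, and let

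$$Q(\beta)=\ell(\beta)-n\sum_{j=1}^d p(|\beta_j|).$$

We suppress the tuning parameter in the penalty $p=p_\lambda$. As in [5], $p$ is nondecreasing and concave on $(0,\infty)$ and continuous at $0$, with $p'(0+)<\infty$. Write $q(t)=p'(t+)$ for its right derivative, which is nonnegative and nonincreasing on $[0,\infty)$. Concavity gives $(b-a)q(b)\le p(b)-p(a)\le(b-a)q(a)$ for $0\le a<b$. Thus $p(r)-p(0)$ lies between the lower and upper Riemann sums of the monotone function $q$, and

$$p(r)=p(0)+\int_0^r q(t)\,dt. \tag{2.1}$$

For $\varepsilon>0$, the weight function and the perturbed penalty of [5] are

$$w(t)=\frac{q(t)}{\varepsilon+t},\qquad p_\varepsilon(r)=p(r)-\varepsilon\int_0^r w(t)\,dt. \tag{2.2}$$

For $\varepsilon=0$, put $p_0=p$ and $w(t)=q(t)/t$ for $t>0$. In either case $w$ is nonincreasing, being a product of nonnegative nonincreasing functions. Since $q(t)-\varepsilon w(t)=tw(t)$, equation (2.1) gives

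$$p_\varepsilon(r)=p(0)+\int_0^r t\,w(t)\,dt. \tag{2.3}$$

The perturbed objective is the continuous function

$$Q_\varepsilon(\beta)=\ell(\beta)-n\sum_{j=1}^d p_\varepsilon(|\beta_j|).$$

**3. Maximizing the perturbed likelihood via MM.** Propositions 3.1 and 3.2 below make up the main result of [5]. Section 3.3 treats particular implementations and is not needed for either of them.

3.1. *Minorization and approximation.* The surrogate at the point $\beta$ is

$$S(\gamma\mid\beta)=\ell(\gamma)-n\sum_{j=1}^d\Phi_{\beta_j}(\gamma_j),\qquad \Phi_{\theta_0}(\theta)=p_\varepsilon(|\theta_0|)+\tfrac12 w(|\theta_0|)(\theta^2-\theta_0^2).$$

The function called $S_{k,\varepsilon}$ in [5] is $S(\cdot\mid\beta^{(k)})$.

PROPOSITION 3.1. (a) *Let $\varepsilon>0$. Then $\Phi_{\theta_0}(\theta)\ge p_\varepsilon(|\theta|)$ for all $\theta$ and $\theta_0$, with equality at $\theta=\pm\theta_0$. Hence, for all $\beta$ and $\gamma$,*

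$$S(\gamma\mid\beta)\le Q_\varepsilon(\gamma),\qquad S(\beta\mid\beta)=Q_\varepsilon(\beta). \tag{3.1}$$

*The same holds for $\varepsilon=0$, provided that $\theta_0$ and all the $\beta_j$ are nonzero.*

(b) *We have $Q_\varepsilon\ge Q$, and $Q_\varepsilon\to Q$ uniformly on bounded sets as $\varepsilon\downarrow0$.*

This contains Propositions 3.1 and 3.2 and Corollary 3.1 of [5]. The principle that a nonincreasing weight yields a quadratic majorizer is well known. It underlies the proof in [5], the half-quadratic method of Geman and Reynolds [4], and the sharp majorizers of de Leeuw and Lange [2]. The next statement is Corollary 3.2 of [5] without its compactness hypothesis.

COROLLARY 3.1. *If $\varepsilon_m\downarrow0$, $\hat\beta_m$ maximizes $Q_{\varepsilon_m}$ and $\hat\beta_m\to\beta^*$, then $\beta^*$ maximizes $Q$.*

3.2. *Convergence.* From now on $\varepsilon>0$ is fixed. Call $\{\beta^{(k)}\}$ an *MM sequence* if $S(\beta^{(k+1)}\mid\beta^{(k)})\ge S(\beta^{(k)}\mid\beta^{(k)})$ for every $k$. Call $M$ an *MM map* if $S(M(\beta)\mid\beta)\ge S(\beta\mid\beta)$ for every $\beta$. Neither definition requires the surrogate to be maximized. By (3.1), both have the ascent property:

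$$Q_\varepsilon(\beta^{(k+1)})\ge Q_\varepsilon(\beta^{(k)}),\qquad Q_\varepsilon(M(\beta))\ge Q_\varepsilon(\beta). \tag{3.2}$$

A point is *stationary* if $Q_\varepsilon$ has gradient zero there. It is a *limit point* if each of its neighborhoods contains $\beta^{(k)}$ for infinitely many $k$. The following is Proposition 3.3 of [5].

PROPOSITION 3.2. *Let $M$ be an MM map for which every solution of $Q_\varepsilon(M(\beta))=Q_\varepsilon(\beta)$ is stationary, and let $\beta^{(k+1)}=M(\beta^{(k)})$ with $\beta^{(0)}$ arbitrary. Then every limit point at which $M$ is continuous is stationary.*

3.3. *Choice of step.* The hypotheses on $M$ can be avoided for specific algorithms. In this subsection, suppose that $\ell$ is continuously differentiable and that $q$ is continuous, as it is for LASSO, SCAD and hard thresholding. By (2.3), the derivative of $p_\varepsilon(|\theta|)$ is $\theta w(|\theta|)$. Writing $E(\beta)=\operatorname{diag}\{w(|\beta_j|)\}$, we obtain

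$$\nabla Q_\varepsilon(\beta)=\nabla\ell(\beta)-nE(\beta)\beta=\nabla_\gamma S(\gamma\mid\beta)\big|_{\gamma=\beta}. \tag{3.3}$$

Let $H(\beta)$ be a positive definite matrix depending continuously on $\beta$, and consider

$$\beta^{(k+1)}=\beta^{(k)}+\alpha_k\Delta(\beta^{(k)}),\qquad \Delta(\beta)=H(\beta)^{-1}\nabla Q_\varepsilon(\beta). \tag{3.4}$$

The Newton–Raphson algorithm (3.15) of [5] has $H=nE-\nabla^2\ell$. *Step-halving*, the rule suggested there, takes for $\alpha_k$ the first of $1,\frac12,\frac14,\ldots$ that strictly increases $S(\cdot\mid\beta^{(k)})$. The *best-step rule* takes one that gives the largest value of $S(\cdot\mid\beta^{(k)})$.

At a stationary point $\Delta=0$, and the iterate stays where it is. Elsewhere, the values at the steps $2^{-\nu}$ tend to the current value as $\nu\to\infty$, and by (3.3) they exceed it for large $\nu$. Both rules are therefore well defined and produce MM sequences.

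PROPOSITION 3.3. *Every limit point of $\{\beta^{(k)}\}$ is stationary in each of the following cases:*

(a) *each $\beta^{(k+1)}$ is a maximizer of $S(\cdot\mid\beta^{(k)})$;*

(b) *the sequence follows* (3.4) *with the best-step rule;*

(c) *the sequence follows* (3.4) *with step-halving, and it converges.*

Case (a) includes iterated ridge regression in the linear model, and it also follows from Theorem 1 of [8]. Cases (b) and (c) are line search results of a familiar kind (see [1], Section 1.2).

As in [5], call a function $f$ *upper compact* if all the sets $\{f\ge c\}$ are compact.

COROLLARY 3.2. *Consider an MM sequence whose limit points are all stationary, for instance one as in Proposition* 3.3(a) *or* (b). *If $Q_\varepsilon$ is upper compact and has at most one stationary point, then the sequence converges to such a point. In particular, if $p(t)=\lambda t$ and $\ell$ is strictly concave and upper compact, then it converges to the unique maximizer of $Q_\varepsilon$.*

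**4. A numerical example.** Corollary 3.3 of [5] asserts the last conclusion for the Newton–Raphson algorithm, but the hypotheses on $M$ are not verified there. For general starting values the assertion is false, both with unit steps and with step-halving. It is classical that a line search accepting any improvement may oscillate ([1], Section 1.2), and this can happen in a penalized logistic regression.

EXAMPLE 1 (*Logistic regression*). Take $d=1$, $n=2$, covariates $x_1=x_2=2$ and responses $y_1=0$, $y_2=1$. Then $\ell(\beta)=-2\log(2\cosh\beta)$ is strictly concave and upper compact. Let $p(t)=2t$ and $\varepsilon=10$. The unique maximizer of $Q_\varepsilon$ is $0$. A full Newton–Raphson step sends $\beta$ to $-\operatorname{sgn}(\beta)h(|\beta|)$, where

$$h(r)=\frac{\tanh r-r\operatorname{sech}^2r}{\operatorname{sech}^2r+2/(10+r)}.$$

The numerator vanishes at $0$ and has derivative $2r\operatorname{sech}^2r\tanh r$, while the denominator is positive and decreasing. Hence $h$ is strictly increasing on $[0,\infty)$. At $r=10$ the numerator is below $1$ and the denominator is above $0.1$, so $h(10)<10$. Since $\cosh3>10$, we have $\operatorname{sech}^23<0.01$ and $\tanh3>0.99$, so $h(3)>0.96/0.17>3$. By induction, the sequence $r_0=10$, $r_{k+1}=h(r_k)$ is strictly decreasing and stays above $3$.

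Start at $\beta^{(0)}=10$. Each surrogate $S(\gamma\mid\beta^{(k)})$ is a strictly decreasing function of $|\gamma|$, so step-halving accepts every full step. Therefore $\beta^{(k)}=(-1)^kr_k$, which does not converge.

This is consistent with Proposition 3.2. At $r_\infty=\lim r_k$, the full step leads to $-r_\infty$ and gains nothing, so the unit-step map violates the first hypothesis. Step-halving sends $r_\infty$ to $0$ but $r_k$ to $-r_{k+1}$, so its map is discontinuous at $r_\infty$.

The size of $\varepsilon$ plays no role. For any $\varepsilon>0$, taking $x_1=x_2=\lambda=20/\varepsilon$ and $\beta^{(0)}=\varepsilon$ multiplies every iterate by $\varepsilon/10$.

**5. Discussion.** The earlier proofs are already short, so the saving is modest in length and is best measured by the steps removed. Compared with [5] and [8], the stationarity proof has no subsequence, no interlacing of indices and no passage to the limit in a chain of inequalities. It also needs none of the closedness, compactness or Lipschitz conditions used in [6]. One three-sentence argument gives both the result of [5] for continuous maps and the conclusion of [8] for exact maximization. It proves slightly more as well, since the excluded neighborhood is visited at most once and does not depend on the starting value.

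For the minorization we claim only an economy of presentation: identity (A.1) is the integrated form of the derivative calculation in [5]. It treats $\varepsilon=0$ and $\varepsilon>0$ together and needs no discussion of points where $p$ is not differentiable. The bound proving Proposition 3.1(b) is the one in [5], and the proof of Corollary 3.1 is the standard argument for limits of maximizers.

The only numbered result in the body of [5] that we do not recover as stated is its Corollary 3.3, which Example 1 refutes and Corollary 3.2 replaces. The example does not start from the maximum likelihood estimate, as the computations in [5] do, and it does not call those computations into question. We have not revisited the remarks in [5] on local rates or standard errors.

## APPENDIX

PROOF OF PROPOSITION 3.1. Put $s=|\theta_0|$ and $r=|\theta|$. By (2.3),

$$\Phi_{\theta_0}(\theta)-p_\varepsilon(|\theta|)=\int_s^r t\,\{w(s)-w(t)\}\,dt. \tag{A.1}$$

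The integrand is nonnegative for $t>s$ and nonpositive for $t<s$. The integral is therefore nonnegative for either order of $r$ and $s$, and it vanishes when $r=s$. Summing over coordinates proves (a). For (b), if all $|\beta_j|\le R$, then (2.2) and $q\le q(0)$ give

$$0\le Q_\varepsilon(\beta)-Q(\beta)\le nd\,q(0)\,\varepsilon\log(1+R/\varepsilon),$$

and the right-hand side tends to $0$ with $\varepsilon$. □

PROOF OF COROLLARY 3.1. For every $\gamma$, Proposition 3.1(b) and the continuity of $Q$ give $Q(\gamma)\le Q_{\varepsilon_m}(\gamma)\le Q_{\varepsilon_m}(\hat\beta_m)\to Q(\beta^*)$. □

PROOF OF PROPOSITION 3.2. We state the argument as a lemma so that it can be used again.

LEMMA A.1. *Let $\{\beta^{(k)}\}$ be an MM sequence, and let $G$ be a function with $G(\beta^{(k)})\le Q_\varepsilon(\beta^{(k+1)})$ for all $k$. If $G$ is continuous at $\beta^*$ and $G(\beta^*)>Q_\varepsilon(\beta^*)$, then some neighborhood of $\beta^*$ contains $\beta^{(k)}$ for at most one $k$.*

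To prove the lemma, choose $c$ with $Q_\varepsilon(\beta^*)<c<G(\beta^*)$. By continuity, $Q_\varepsilon<c<G$ on a neighborhood $U$ of $\beta^*$. If $\beta^{(k)}\in U$, then (3.2) gives $Q_\varepsilon(\beta^{(m)})\ge G(\beta^{(k)})>c$ for all $m>k$, so no later iterate lies in $U$.

Now let $\beta^*$ be a nonstationary point at which $M$ is continuous. By (3.2) and the hypothesis, $Q_\varepsilon(M(\beta^*))>Q_\varepsilon(\beta^*)$. The lemma with $G=Q_\varepsilon\circ M$ shows that $\beta^*$ is not a limit point. □

PROOF OF PROPOSITION 3.3. Let $\beta^*$ be nonstationary. In case (a), let $\Delta$ denote the constant vector $\nabla Q_\varepsilon(\beta^*)$. In all three cases, put

$$g(\beta,\alpha)=S(\beta+\alpha\Delta(\beta)\mid\beta).$$

Both $g$ and $\partial g/\partial\alpha$ are continuous in $(\beta,\alpha)$. By (3.3), the latter equals $\nabla Q_\varepsilon(\beta^*)^T\Delta(\beta^*)>0$ at $(\beta^*,0)$. It is therefore positive on $V\times[0,2^{-\nu}]$ for some neighborhood $V$ of $\beta^*$ and some integer $\nu\ge0$. Hence the continuous function $G(\beta)=g(\beta,2^{-\nu})$ satisfies

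$$G(\beta)>g(\beta,0)=Q_\varepsilon(\beta)\qquad\text{for }\beta\in V. \tag{A.2}$$

In cases (a) and (b), the chosen step does at least as well as the step $2^{-\nu}$, so

$$G(\beta^{(k)})\le S(\beta^{(k+1)}\mid\beta^{(k)})\le Q_\varepsilon(\beta^{(k+1)}).$$

By Lemma A.1, $\beta^*$ is not a limit point.

In case (c), suppose that $\beta^{(k)}\to\beta^*$. By (A.2), $\alpha_k\ge2^{-\nu}$ for all large $k$. Then $\|\beta^{(k+1)}-\beta^{(k)}\|\ge2^{-\nu}\|\Delta(\beta^{(k)})\|\to2^{-\nu}\|\Delta(\beta^*)\|>0$, which contradicts convergence. □

PROOF OF COROLLARY 3.2. By (3.2), the sequence stays in the compact set $\{Q_\varepsilon\ge Q_\varepsilon(\beta^{(0)})\}$. It has at most one limit point, so it converges, and its limit is stationary.

If $p(t)=\lambda t$, then $p_\varepsilon(|\theta|)$ is nonnegative by (2.3), and it is convex because its derivative $\lambda\theta/(\varepsilon+|\theta|)$ is nondecreasing. Thus $Q_\varepsilon$ is strictly concave. It is also upper compact, because $\{Q_\varepsilon\ge c\}$ is a closed subset of $\{\ell\ge c\}$. A stationary point of a strictly concave function is its unique maximizer, so the first assertion applies. □
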